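\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathbb W}
\newcommand{\V}{\mathbf V}
\newcommand{\sG}{\mathsf G}
\newcommand{\sB}{\mathsf B}
\newcommand{\sH}{\mathsf H}
\newcommand{\sC}{\mathsf C}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\les}{\lesssim}
\newcommand{\lea}{\lessapprox}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{\bf The constant term in the Wasserstein asymptotics of diffusions on four dimensional closed manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

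\begin{abstract}
For a diffusion on a closed weighted four-dimensional manifold, we expand the expected quadratic Wasserstein cost between the empirical measure at time $T$ and the invariant measure up to the term of order $1/T$, with a power saving in the remainder. The new term is explicit up to a universal multiple of the volume. It detects both the potential and the vector field in the generator, which are invisible at the leading order $(\log T)/T$.
\end{abstract}

\section{Introduction and main result}

Let $M$ be a closed connected smooth Riemannian manifold of dimension $d$, with distance $\rho$ and volume measure $\vol$. Fix $V\in C^2(M)$, normalized so that $\mu:=\e^V\vol$ has mass one, and a $C^1$ vector field $Z$ with $\mu(Zf):=\int_M Zf\,\dd\mu=0$ for all $f\in C^1(M)$. Put
$$\hat L:=\Delta+\nabla V\cdot\nabla,\qquad L:=\hat L+Z.$$
The diffusion $(X_s)_{s\ge0}$ with generator $L$ and semigroup $P_s$ leaves $\mu$ invariant. We study the quadratic Wasserstein distance $\W_2$ between $\mu$ and
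$$\mu_T:=\frac1T\int_0^T\delta_{X_s}\,\dd s$$
as $T\to\infty$. Expectation for the process started at $x$ is written $\E^x$.

Let $0<\lambda_1\le\lambda_2\le\cdots$ be the nonzero eigenvalues of $-\hat L$, with eigenfunctions $\phi_i$ orthonormal in $L^2(\mu)$, and set
$$\alpha_i:=\frac{2}{\lambda_i^2}\Big(1-\frac{\V(Z\phi_i)}{\lambda_i}\Big),\qquad \V(g):=\int_0^\infty\mu(gP_sg)\,\dd s .$$
By results of Wang and Zhu \cite{WZ} for $Z=0$ and of Wang \cite{Wa} in general,
\begin{equation}\label{low}
\lim_{T\to\infty}T\,\E^x[\W_2^2(\mu_T,\mu)]=\sum_{i=1}^\infty\alpha_i\qquad\text{if }d\le3,
\end{equation}
while the expected cost has order $T^{-2/(d-2)}$ if $d\ge5$. See \cite{WWZ} for other exponents and \cite{MT} for the link with Brownian interlacements. In the critical dimension $d=4$ the series diverges, and Trevisan, Wang and Zhu \cite[Theorem 1.1]{TWZ} proved that\footnote{We write $f\les g$, or $f=O(g)$, if $|f|\le Cg$ for all large $T$, where $C$ may depend on $M$ and $L$. The relation $f\asymp g$ means $f\les g\les f$.}
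\begin{equation}\label{twz}
\sup_{x\in M}\Big|T\,\E^x[\W_2^2(\mu_T,\mu)]-\frac{\vol(M)}{8\pi^2}\log T\Big|\les\sqrt{\log T\,\log\log T}.
\end{equation}
This is the most precise expansion of the mean that we have found in the literature. It does not tell whether the left-hand side stays bounded, nor whether $V$ and $Z$ have any effect.

The parallel problem for independent samples is the matching of $n$ points on a surface. There the leading term was found in \cite{AST} (see \cite{AGGT} for all finite powers of the distance on the torus), and a remainder as in \eqref{twz} was obtained in \cite{AG}. On the flat torus, Goldman, Huesmann and Otto \cite{GHO} lowered this remainder to $O(\log\log n)$. Convergence of the renormalized cost was predicted in \cite{CLPS}, and its dependence on the surface through a regularized spectral sum in \cite{BCC}.

We prove that for diffusions in dimension four the renormalized cost converges, at a polynomial rate, and we determine how the limit depends on $M$, $V$ and $Z$.

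\begin{theorem}\label{T1}
There is a universal constant $\kappa\in\R$ with the following property. For all $M,V,Z$ as above with $d=4$, the limit
\begin{equation}\label{Sigma}
\Sigma(L):=\lim_{\lambda\to\infty}\Big(\sum_{\lambda_i\le\lambda}\alpha_i-\frac{\vol(M)}{8\pi^2}\log\lambda\Big)
\end{equation}
exists in $\R$, and
\begin{equation}\label{main}
\sup_{x\in M}\Big|T\,\E^x[\W_2^2(\mu_T,\mu)]-\frac{\vol(M)}{8\pi^2}\log T-\sC(L)\Big|\les T^{-1/45},
\end{equation}
where
$$\sC(L):=\kappa\vol(M)+\frac1{8\pi^2}\int_MV\,\dd\!\vol+\Sigma(L).$$
\end{theorem}

So the series in \eqref{low} survives in dimension four through its finite part. In particular,
\begin{equation}\label{acc}
\sC(\hat L)-\sC(L)=2\sum_{i=1}^\infty\frac{\V(Z\phi_i)}{\lambda_i^3}>0\qquad\text{whenever }Z\ne0 .
\end{equation}
Every nonzero divergence-free drift therefore lowers the expected cost for all large $T$, by an amount of exact order $1/T$. Since $\sC(\hat L)$ and $\sC(L)$ cannot both vanish, $O(1)$ is the optimal general bound in \eqref{twz}. The constant $\kappa$ is characterized by a Euclidean problem in \eqref{Gamma-as}. We have no closed formula for it, and we do not claim that the exponent $1/45$ is optimal.

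The proof of \eqref{twz} smooths $\mu_T$ and bounds the cost of the smoothing. That cost contributes to $\sC(L)$, so we have to evaluate it. For this we use the \emph{screened cost}
\begin{equation}\label{G}
\sG_t(\nu,m):=\inf\big\{\W_2^2(\sigma,\nu)+4t\,\sH^2(\sigma,m):\ \sigma\ge0,\ |\sigma|=|\nu|\big\},\qquad t>0 .
\end{equation}
Here $\nu$ and $m$ are finite compactly supported measures on $M$ or on $\R^4$, $|\nu|$ is the total mass, and $\sH^2(\sigma,m):=\int(\sqrt{\dd\sigma}-\sqrt{\dd m})^2$ is the squared Hellinger distance. In \eqref{G}, changing mass is cheaper than moving it much farther than $\sqrt t$. In Section \ref{S2} we show that $\W_2^2(\mu_T,\mu)-\sG_t(\mu_T,\mu)$ is close to an explicit quadratic form. The key step is a maximum principle for the minimizer in \eqref{G}. In Section \ref{S3} we localize $\sG_t$ and compare it with a model that depends on $M$ and $L$ only through the local density $T\e^V$. Section \ref{S4} evaluates this model by scaling and concludes the proof.

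Several ingredients come from earlier work. The functional \eqref{G} is an entropy-transport problem in the sense of \cite{LMS}; see also \cite{DST}. Screening by a massive term is a standard device in stochastic homogenization, as in \cite{GO}. The Dacorogna--Moser flow is used in \cite{AST,AG,TWZ}, and the importance of computing the cross term between small and large scales, instead of applying the Cauchy--Schwarz inequality, is stressed in \cite{GHO}. Our localization imitates the IMS formula for Schr\"odinger operators \cite{Si}. Our Poisson approximation separates near and far dependence as in \cite{AGG}, and the Euclidean model is a finite-length version of the interlacements in \cite{MT}.

From now on $d=4$. The symbols $\PP$ and $\E$ refer to the stationary process, indexed by $s\in\R$. We put $\eps:=T^{-1/44}$ and use three parameters
\begin{equation}\label{par}
t\asymp\eps^{39},\qquad r\asymp\eps^{19},\qquad\tau\asymp\eps^{26}.
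\end{equation}
All estimates are uniform over such triples once the constants implicit in \eqref{par} are fixed, and $T$ is always large. We write $f\lea g$ if $f\les T^\eta g$ for every $\eta>0$, with a constant depending on $\eta$. A quantity is \emph{negligible} if it is $O(T^{-k})$ for every $k$. The norm of $L^q(\mu)$ is $\|\cdot\|_q$, and $\|\cdot\|$ is the total variation norm.

\section{Reduction to the screened cost}\label{S2}

\begin{theorem}\label{T2}
For $t$ as in \eqref{par}, we have $T\,\E[\sG_t(\mu_T,\mu)]\les\log T$ and
$$\Big|T\,\E[\W_2^2(\mu_T,\mu)]-T\,\E[\sG_t(\mu_T,\mu)]-\frac{\vol(M)}{8\pi^2}\log\frac1t-\Sigma(L)\Big|\lea\eps .$$
\end{theorem}

We shall compare the difference of the two costs with
$$\sB(\nu):=\sum_{\lambda_i\le\Lambda}\frac{\nu(\phi_i)^2}{\lambda_i(1+t\lambda_i)},\qquad\Lambda:=T^{10}.$$
We begin by recording some standard facts. For $g$ with $\mu(g)=0$, let $\|g\|_{H^{-1}}^2:=\mu(g(-\hat L)^{-1}g)$. The Sobolev, Calder\'on--Zygmund and Schauder inequalities give, for such $g$ and for $1<q<\infty$, $0<\theta<1$,
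\begin{gather}
\|g\|_4\les\|\nabla g\|_2,\qquad\|g\|_{H^{-1}}\les\|g\|_{4/3},\qquad\|g\|_\infty\les\|\hat Lg\|_{8/3},\label{sob}\\
\|\nabla^2g\|_q\le C_q\|\hat Lg\|_q,\qquad\|g\|_{C^{2}}\le C_\theta\|\hat Lg\|_{C^{\theta}}.\label{ell}
\end{gather}
Let $\mathcal E$ be the span of the $\phi_i$ with $\lambda_i\le\Lambda$. By \eqref{sob} and interpolation between $q=2$ and $q=4$,
\begin{equation}\label{bern}
\|\hat Lg\|_q\les\Lambda^{1-2/q}\|\hat Lg\|_2,\qquad g\in\mathcal E,\quad 2\le q\le4 .
\end{equation}
For $0<\ell\le1$ we fix a Borel partition $\mathcal Q_\ell$ of $M$ into cells $Q$ of diameter at most $\ell$ with $\mu(Q)\asymp\ell^4$. The Voronoi cells of a maximal $\ell/2$-separated set will do.

\subsection{Estimate of $\E[\sB(\mu_T)]$}

\begin{proposition}\label{spec}
The limit \eqref{Sigma} exists, \eqref{acc} holds, and
$$T\,\E[\sB(\mu_T)]=\frac{\vol(M)}{8\pi^2}\log\frac1t+\Sigma(L)+O(\sqrt t).$$
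\end{proposition}

\begin{proof}
The function $w:=\int_0^\infty P_s(Z\phi_i)\,\dd s$ solves $-Lw=Z\phi_i$. As $Z$ is antisymmetric in $L^2(\mu)$,
$$\V(Z\phi_i)=\|\nabla w\|_2^2=-\mu(\phi_iZw)\le\|Z\|_\infty\|\nabla w\|_2 .$$
Thus $0\le\V(Z\phi_i)\le\|Z\|_\infty^2$, and $\V(Z\phi_i)=0$ only if $Z\phi_i=0$. If this happens for every $i$, then $Z=0$, because the $\phi_i$ and the constants span a dense subspace of $H^1(M)$.

The operator $-\hat L$ is unitarily equivalent to $-\Delta+\frac12\Delta V+\frac14|\nabla V|^2$ on $L^2(\vol)$. By the min-max principle its eigenvalues differ from those of $-\Delta$ by $O(1)$. Hence Weyl's law with remainder \cite{Ho} gives
$$\#\{i:\lambda_i\le\lambda\}=\frac{\vol(M)}{32\pi^2}\lambda^2+O(\lambda^{3/2}),\qquad\lambda\to\infty .$$
Summing by parts, we get $\sum_{\lambda_i>\lambda}\lambda_i^{-3}\les\lambda^{-1}$ and, for some real number $\Sigma(L)$,
\begin{equation}\label{partial}
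A(\lambda):=\sum_{\lambda_i\le\lambda}\alpha_i=\frac{\vol(M)}{8\pi^2}\log\lambda+\Sigma(L)+O(\lambda^{-1/2}).
\end{equation}
This proves the first two claims. Note that \eqref{partial} holds for all $\lambda>0$, since $|\log\lambda|\les\lambda^{-1/2}$ near zero. As $\int_0^\infty(1+v)^{-2}\log v\,\dd v=0$,
$$\sum_{i=1}^\infty\frac{\alpha_i}{1+t\lambda_i}=\int_0^\infty\frac{A(v/t)}{(1+v)^2}\,\dd v=\frac{\vol(M)}{8\pi^2}\log\frac1t+\Sigma(L)+O(\sqrt t).$$
The terms with $\lambda_i>\Lambda$ contribute $O(1/(t\Lambda))$. Finally, \cite[Proposition 2.2]{TWZ} states that
$$\big|T\,\E[\mu_T(\phi_i)^2]-\lambda_i\alpha_i\big|\le\frac{C}{\lambda_i(1+T)}$$
uniformly in $i$. The resulting error is $O(T^{-1}\sum_{\lambda_i\le\Lambda}\lambda_i^{-2})=O(T^{-1}\log T)$.
\end{proof}

\subsection{Uniform estimate on the screened potential}

Let $\ell:=\eps^{21}\log T$. We call a probability measure $\nu$ on $M$ \emph{balanced} if
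$$|\nu(Q)-\mu(Q)|\le\eps\,\mu(Q)\qquad\text{for all }Q\in\mathcal Q_\ell .$$

\begin{lemma}\label{bal}
The probability that $\mu_T$ is not balanced is negligible.
\end{lemma}

\begin{proof}
By the Bernstein inequality \cite[Lemma 2.6]{TWZ}, there is $c>0$ such that
$$\PP(|\mu_T(g)|>\xi)\le2\exp\Big(-\frac{cT\xi^2}{\|g\|_{H^{-1}}^2+\xi\|g\|_2}\Big)$$
for all $\xi>0$ and all centered $g\in L^2(\mu)$. Take $g=1_Q-\mu(Q)$ and $\xi=\eps\mu(Q)$. By \eqref{sob} the denominator is $O(\mu(Q)^{3/2})$. The fraction is therefore at least a constant times $T\eps^2\ell^2=\log^2T$. Now sum over the $O(\ell^{-4})$ cells.
\end{proof}

We shall use the following form of McCann's theorem \cite{Mc}. Let $\sigma\ll\vol$ and $\nu$ be probability measures on $M$. Let $\psi,\varphi$ be Lipschitz functions with
\begin{equation}\label{adm}
\psi(x)-\varphi(y)\le\tfrac12\rho(x,y)^2\qquad\text{for all }x,y\in M,
\end{equation}
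and suppose that they form an \emph{optimal pair}, that is, $\W_2^2(\sigma,\nu)=2\sigma(\psi)-2\nu(\varphi)$. Then $S(x):=\exp_x(-\nabla\psi(x))$ is the optimal map from $\sigma$ to $\nu$, and
\begin{equation}\label{mc}
\tfrac12|\nabla\psi(x)|^2=\tfrac12\rho(x,S(x))^2=\psi(x)-\varphi(S(x))\qquad\text{for $\sigma$-a.e. }x .
\end{equation}

\begin{proposition}\label{max}
Let $\nu$ be balanced. Then $\sG_t(\nu,\mu)$ is attained at a measure $\sigma=u\mu$, and there is an optimal pair $(\psi,\varphi)$ for $(\sigma,\nu)$ with
\begin{equation}\label{EL}
u=\Big(1+\frac{\psi}{2t}\Big)^{-2}.
\end{equation}
Moreover, uniformly in $\nu$,
\begin{equation}\label{sup}
\|\psi\|_\infty+\|\nabla\psi\|_\infty^2\lea t\eps,\qquad\|u-1\|_\infty\lea\eps .
\end{equation}
Finally, for every continuous $f\ge0$,
\begin{equation}\label{dual}
\sG_t(f\nu,f\mu)\ge\int_M\big[2\psi u+4t(\sqrt u-1)^2\big]f\,\dd\mu-2\nu(f\varphi),
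\end{equation}
with equality for $f=1$.
\end{proposition}

\begin{proof}
We first solve the problem with the constraint $\frac12\le u\le2$, and then show that the constraint is inactive.

\emph{Step 1: the constrained problem.} The set $\mathcal U:=\{u:\frac12\le u\le2,\ \mu(u)=1\}$ is convex and weakly compact in $L^2(\mu)$. Let $D$ be the diameter of $M$, and let $\mathcal K$ be the set of pairs of $D$-Lipschitz functions bounded by $D^2$ that satisfy \eqref{adm}. It is convex and compact in $C(M)^2$. By Kantorovich duality it contains an optimal pair for any two probability measures. The function
$$\int_M\big[2\psi u+4t(\sqrt u-1)^2\big]\dd\mu-2\nu(\varphi)$$
is convex and weakly lower semicontinuous in $u\in\mathcal U$, and affine and continuous in $(\psi,\varphi)\in\mathcal K$. By the minimax theorem it has a saddle point $(u;\psi,\varphi)$. In particular, $(\psi,\varphi)$ is an optimal pair for $\sigma:=u\mu$ and $\nu$.

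For $b\in\R$, let $\Theta(b)$ be the minimum point on $[\frac12,2]$ of the strictly convex function $v\mapsto2bv+4t(\sqrt v-1)^2$. Then $\Theta$ is continuous and nonincreasing, and it takes the values $2$ and $\frac12$. If $|b|\le t/2$, then $\Theta(b)=(1+b/(2t))^{-2}$, and this is also the minimum point on $[0,\infty)$. Adding the same constant to $\psi$ and $\varphi$, we may assume that $\mu(\Theta(\psi))=1$. The minimality of $u$ in $\mathcal U$ then forces $u=\Theta(\psi)$.

\emph{Step 2: a maximum principle.} Put $K:=\|\psi\|_\infty$. Since $\psi\le\varphi$ by \eqref{adm}, identity \eqref{mc} gives
$$\tfrac12|\nabla\psi|^2\le\psi-\psi\circ S\qquad\text{a.e.}$$
Hence $\psi\circ S\le\psi$ a.e.\ and $\|\nabla\psi\|_\infty^2\le4K$. The oscillation of $\psi$ on each cell is thus at most $\omega:=2\ell\sqrt K$.

Let $b\ge4t\eps$, so that $\Theta(b)\le1-3\eps$ and $\Theta(-b)\ge1+3\eps$. Every cell that meets $\{\psi>b+\omega\}$ lies in $\{\psi>b\}$. Using that $\nu$ is balanced, and then that $\nu=S_\#\sigma$ and $\psi\circ S\le\psi$, we find
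$$(1-\eps)\,\mu(\psi>b+\omega)\le\nu(\psi>b)\le\sigma(\psi>b)\le(1-3\eps)\,\mu(\psi>b).$$
For the same reasons,
\begin{align*}
(1+3\eps)\,\mu(\psi<-b-\omega)&\le\sigma(\psi<-b-\omega)\\
&\le\nu(\psi<-b-\omega)\le(1+\eps)\,\mu(\psi<-b).
\end{align*}
Therefore $\mu(|\psi|>b+\omega)\le(1-\eps)\,\mu(|\psi|>b)$. Iterating $k:=\lceil3\eps^{-1}\log T\rceil$ times gives
$$\mu(|\psi|>4t\eps+k\omega)\le T^{-3}.$$
This is less than the mass of any cell, so each cell contains a point where $|\psi|\le4t\eps+k\omega$. It follows that $K\le4t\eps+2(k+1)\ell\sqrt K$, whence
$$K\les t\eps+k^2\ell^2\les t\eps\log^4T .$$
In particular $K\le t/2$, and we obtain \eqref{EL} and \eqref{sup}.

\emph{Step 3: optimality.} Let $\sigma'$ be any competitor for $\sG_t(f\nu,f\mu)$, and write $\sigma'=vf\mu+\sigma^\perp$ with $\sigma^\perp$ singular with respect to $f\mu$. By \eqref{adm},
\begin{align*}
\W_2^2(\sigma',f\nu)+4t\,\sH^2(\sigma',f\mu)\ge{}&\int_M\big[2\psi v+4t(\sqrt v-1)^2\big]f\,\dd\mu\\
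&+\int_M(2\psi+4t)\,\dd\sigma^\perp-2\nu(f\varphi).
\end{align*}
The second integral is nonnegative, and the first integrand is smallest at $v=u$. This proves \eqref{dual}. For $f=1$ and $\sigma'=\sigma$ all these inequalities are equalities, so $\sigma$ is a minimizer.
\end{proof}

\subsection{Estimate on $\W_2^2-\sG_t-\sB$}

\begin{proposition}\label{split}
Uniformly over balanced measures $\nu$,
$$\big|\W_2^2(\nu,\mu)-\sG_t(\nu,\mu)-\sB(\nu)\big|\lea\eps\big(\sG_t(\nu,\mu)+\sB(\nu)\big)+T^{-2}.$$
\end{proposition}

\begin{proof}
Write $\sG:=\sG_t(\nu,\mu)$ and $\sB:=\sB(\nu)$, and keep the notation of Proposition \ref{max}. Let $h$ be the centered solution of $-\hat Lh=u-1$. By \eqref{EL} and \eqref{sup},
\begin{equation}\label{gradu}
t\nabla u=-u^{3/2}\nabla\psi,\qquad\|\nabla u\|_\infty\le\sqrt T .
\end{equation}
Interpolation gives $\|u-1\|_{C^\theta}\les\|u-1\|_\infty^{1-\theta}T^{\theta/2}$. Applying \eqref{ell} with arbitrarily small $\theta$, we obtain
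$$\eps_1:=\|u-1\|_\infty+\|h\|_{C^2}\lea\eps .$$
On centered functions we use the scalar product
$$\langle g,g'\rangle_*:=\mu(\nabla g\cdot\nabla g')+t\,\mu(\hat Lg\,\hat Lg'),$$
with norm $\|\cdot\|_*$.

\emph{Step 1.} We claim that
\begin{equation}\label{step1}
\W_2^2(\nu,\mu)=\sG+2\nu(h)-\|h\|_*^2+O\big(\eps_1(\sG+\|h\|_*^2)\big).
\end{equation}
For $s\in[0,1]$ put $u_s:=(1-s)u+s$ and $Y_s:=-\nabla h/u_s$. The fields $Y_s$ are Lipschitz, and $\partial_su_s+\operatorname{div}_\mu(u_sY_s)=0$, where $\operatorname{div}_\mu\nabla=\hat L$. Their flow at time one is therefore a homeomorphism $\Phi$ with $\Phi_\#\sigma=\mu$.

Along a trajectory $x_s$ starting at $x$, the derivative of $|\nabla h(x_s)|$ is at most $2\|\nabla^2h\|_\infty|\nabla h(x_s)|$. By Gronwall's lemma the trajectory has length $O(|\nabla h(x)|)$. In normal coordinates at $x$, its velocity is consequently $-\nabla h(x)+O(\eps_1|\nabla h(x)|)$. Hence
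$$\Phi(x)=\exp_xv,\qquad|v+\nabla h(x)|\les\eps_1|\nabla h(x)| .$$
We deduce that, for all $x,y\in M$,
\begin{equation}\label{point}
\begin{split}
\rho(\Phi(x),y)^2={}&\rho(x,y)^2+2\big(h(y)-h(x)\big)+|\nabla h(x)|^2\\
&+O\big(\eps_1(\rho(x,y)^2+|\nabla h(x)|^2)\big).
\end{split}
\end{equation}
Indeed, let $r_0$ be half the injectivity radius. If $\rho(x,y)\ge r_0$, it suffices to note that $\rho(\Phi(x),y)^2-\rho(x,y)^2$, $h$ and $|\nabla h|^2$ are all $O(\eps_1)$. Otherwise $y=\exp_xw$ with $|w|<r_0$. The Hessian of $\frac12\rho(\cdot,y)^2$ differs from the metric by $O(\rho(\cdot,y)^2)$, so Taylor's formula gives
\begin{align*}
\rho(\exp_xv,y)^2&=|w|^2-2v\cdot w+|v|^2+O\big(|v|^2(|v|+|w|)^2\big),\\
h(y)-h(x)&=\nabla h(x)\cdot w+O(\eps_1|w|^2).
\end{align*}
These two expansions imply \eqref{point}.

The map $(x,y)\mapsto(\Phi(x),y)$ induces a bijection from the couplings of $(\sigma,\nu)$ onto those of $(\mu,\nu)$. Integrate \eqref{point} against a coupling of $(\sigma,\nu)$ and take the infimum in the resulting upper and lower bounds. Since $\sigma(h)=\mu((u-1)h)=\|\nabla h\|_2^2$, we get
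$$\W_2^2(\nu,\mu)=(1+O(\eps_1))\,\W_2^2(\sigma,\nu)+2\nu(h)-(1+O(\eps_1))\|\nabla h\|_2^2 .$$
On the other hand, $4(\sqrt u-1)^2=(1+O(\eps_1))(u-1)^2$, so
$$\sG=\W_2^2(\sigma,\nu)+(1+O(\eps_1))\,t\|\hat Lh\|_2^2 .$$
The last two formulas prove \eqref{step1}.

\emph{Step 2.} Let $h_1$ be the spectral projection of $h$ onto $\mathcal E$, and put
$$h_0:=\sum_{\lambda_i\le\Lambda}\frac{\nu(\phi_i)}{\lambda_i(1+t\lambda_i)}\,\phi_i .$$
Then $\nu(g)=\langle g,h_0\rangle_*$ for $g\in\mathcal E$, and $\|h_0\|_*^2=\sB$. Thus
\begin{equation}\label{square}
2\nu(h_1)-\|h_1\|_*^2=\sB-\|h_0-h_1\|_*^2 .
\end{equation}
We claim that
\begin{equation}\label{step2}
\|h_0-h_1\|_*^2\lea\eps\,\sG .
\end{equation}
Let $g\in\mathcal E$. Integration by parts and \eqref{gradu} give
$$\langle g,h_1\rangle_*=\langle g,h\rangle_*=\sigma(g)+t\,\mu(\nabla g\cdot\nabla u)=\sigma(g)-\sigma(\sqrt u\,\nabla g\cdot\nabla\psi),$$
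and therefore
\begin{equation}\label{res}
\langle g,h_0-h_1\rangle_*=\int_M\big[g\circ S-g+\nabla g\cdot\nabla\psi\big]\dd\sigma+\int_M(\sqrt u-1)\nabla g\cdot\nabla\psi\,\dd\sigma .
\end{equation}
Since $\sigma(|\nabla\psi|^2)\le\sG$, the second integral is $O(\eps_1\|g\|_*\sqrt\sG)$.

For the first integral, let $S_s(x):=\exp_x(-s\nabla\psi(x))$, so that $\sigma_s:=(S_s)_\#\sigma$ is the Wasserstein geodesic from $\sigma$ to $\nu$. We use \cite[Theorem 1.1]{CM}, which on a closed $d$-dimensional manifold says the following. If a Wasserstein geodesic starts at a measure with density at most $b$, then, whatever its endpoint, its density at time $s<1$ is at most $C(M)\,b\,(1-s)^{-d}$. Thus $\sigma_s\le C(1-s)^{-4}\mu$. For $2<q\le4$, Taylor's formula and H\"older's inequality bound the absolute value of the first integral in \eqref{res} by
\begin{align*}
&\int_0^1(1-s)\int_M(|\nabla^2g|\circ S_s)\,|\nabla\psi|^2\,\dd\sigma\,\dd s\\
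&\qquad\le\|\nabla\psi\|_\infty\sqrt\sG\int_0^1(1-s)\|\nabla^2g\|_{L^q(\sigma_s)}\,\dd s\\
&\qquad\les\|\nabla\psi\|_\infty\sqrt\sG\,\|\nabla^2g\|_q\int_0^1(1-s)^{1-4/q}\,\dd s .
\end{align*}
The last integral is finite because $q>2$. By \eqref{ell} and \eqref{bern},
$$\|\nabla^2g\|_q\le C_q\Lambda^{1-2/q}t^{-1/2}\|g\|_* .$$
Taking $q$ arbitrarily close to $2$ and using \eqref{sup}, we conclude that $|\langle g,h_0-h_1\rangle_*|\lea\sqrt{\eps\sG}\,\|g\|_*$. This is \eqref{step2}.

\emph{Step 3.} Put $h_2:=h-h_1$. Then $-\hat Lh_2$ is the part of $u$ corresponding to eigenvalues above $\Lambda$. By \eqref{gradu} and \eqref{sob},
$$\|\hat Lh_2\|_2\le\Lambda^{-1/2}\sqrt T,\qquad\|\hat Lh_2\|_4\les\sqrt T .$$
It follows that $\|h_2\|_*^2\les T^{-9}$ and $\|h_2\|_\infty\les\|\hat Lh_2\|_{8/3}\les\Lambda^{-1/4}\sqrt T=T^{-2}$. Together with \eqref{square} and \eqref{step2}, this gives
$$\big|2\nu(h)-\|h\|_*^2-\sB\big|\lea\eps\sG+T^{-2},\qquad\|h\|_*^2\les\sB+\sG+T^{-2}.$$
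Inserting these bounds in \eqref{step1} proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For every probability measure $\nu$ we have $\W_2(\nu,\mu)\le D$ and, taking $\sigma=\nu$ in \eqref{G}, $\sG_t(\nu,\mu)\le8t$. By \eqref{sob} and \eqref{bern} we also have
$$\sB(\nu)=\sup_{0\ne g\in\mathcal E}\frac{\nu(g)^2}{\|g\|_*^2}\les\frac\Lambda t .$$
By Lemma \ref{bal}, the event that $\mu_T$ is not balanced thus makes a negligible contribution to all three expectations. Outside this event, Proposition \ref{split} implies
$$\sG_t(\mu_T,\mu)+\sB(\mu_T)\le2\W_2^2(\mu_T,\mu)+T^{-1}.$$
So $T\,\E[\sG_t(\mu_T,\mu)+\sB(\mu_T)]\les\log T$ by \eqref{twz}. A second application of Proposition \ref{split} yields
$$T\,\E\big|\W_2^2(\mu_T,\mu)-\sG_t(\mu_T,\mu)-\sB(\mu_T)\big|\lea\eps,$$
and the theorem follows from Proposition \ref{spec}.
\end{proof}

\section{Local asymptotics for the screened cost}\label{S3}

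We now compare $\sG_t(\mu_T,\mu)$ with a Euclidean quantity. Fix once and for all a Lipschitz function $\chi:[0,\infty)\to[0,\infty)$ that vanishes on $[1,\infty)$ and satisfies $\int_{\R^4}\chi(|x|)^2\dd x=1$. Put $\bar\chi(x):=\chi(|x|/r)$.

Given $a>0$, take a Poisson point process on $\R^4$ with intensity $(a/\tau)\,\dd x$. From each of its points run an independent Brownian motion with generator $\Delta$ for time $\tau$. The sum $\mathcal I$ of the occupation measures $\int_0^\tau\delta_{\gamma_s}\dd s$ of these paths has mean $a\,\dd x$. Define
\begin{equation}\label{Gamma}
\Gamma(at,ar^2,a\tau):=r^{-4}\,\E\big[\sG_t(\bar\chi^2\mathcal I,\,a\bar\chi^2\dd x)\big].
\end{equation}
The right-hand side does depend only on the three products shown. Indeed, Brownian scaling by a factor $c$ replaces $(a,t,r^2,\tau)$ by $(c^{-2}a,c^2t,c^2r^2,c^2\tau)$. It multiplies both masses and squared distances by $c^2$, hence both $\sG_t$ and $r^4$ by $c^4$.

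\begin{theorem}\label{T3}
Let $t,r,\tau$ be as in \eqref{par}. For $z\in M$ put $a_z:=T\e^{V(z)}$ and $\Gamma_z:=\Gamma(a_zt,a_zr^2,a_z\tau)$. Then
$$\Big|T\,\E[\sG_t(\mu_T,\mu)]-\int_M\Gamma_z\vol(\dd z)\Big|\lea\eps .$$
\end{theorem}

The proof uses the following elementary properties of the screened cost.

\begin{lemma}\label{prop}
Let $\nu,\nu',m,m'$ be finite compactly supported measures.
\begin{enumerate}
\item[(a)] $\sG_t(\nu,m)\le4t(|\nu|+|m|)$, and $\sG_t(c\nu,cm)=c\,\sG_t(\nu,m)$ for $c>0$.
\item[(b)] If a closed set $U$ carries $\nu$ and $m$, the infimum in \eqref{G} may be restricted to measures carried by $U$.
\item[(c)] If $|\nu|=|\nu'|$, then $|\sG_t(\nu,m)^{1/2}-\sG_t(\nu',m)^{1/2}|\le\W_2(\nu,\nu')$.
\item[(d)] $|\sG_t(\nu,m)^{1/2}-\sG_t(\nu',m')^{1/2}|\le4\sqrt{t\|\nu-\nu'\|}+2\sqrt{t\|m-m'\|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Recall that $\sH$ is a metric and that
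$$\sH^2(\sigma,m)=|\sigma|+|m|-2\int\sqrt{\dd\sigma\,\dd m}\le\|\sigma-m\| .$$
Homogeneity is clear, and the choice $\sigma=\nu$ gives the bound in (a). For (b), modify a coupling of $(\sigma,\nu)$ by sending $(x,y)$ to $(y,y)$ when $x\notin U$. The transport cost does not increase, $|\sigma|$ is unchanged, and $\int\sqrt{\dd\sigma\,\dd m}$ does not decrease. Part (c), and part (d) with $\nu=\nu'$, follow from the triangle inequalities for $\W_2$ and $\sH$.

Now suppose $m=m'$ and $\nu'\le\nu$. A competitor $\sigma'$ for $\nu'$ gives the competitor $\sigma:=\sigma'+\nu-\nu'$ for $\nu$, with $\W_2(\sigma,\nu)\le\W_2(\sigma',\nu')$. Conversely, let $\sigma$ be a competitor for $\nu$. Multiplying an optimal coupling by $(\dd\nu'/\dd\nu)(y)$ gives $\sigma'\le\sigma$ with $\W_2(\sigma',\nu')\le\W_2(\sigma,\nu)$. In both cases $\sH^2(\sigma,\sigma')\le\|\nu-\nu'\|$, so the left-hand side of (d) is at most $2\sqrt{t\|\nu-\nu'\|}$. For general $\nu$ and $\nu'$, pass through $\nu\wedge\nu'$.
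\end{proof}

On measures carried by a fixed compact set, $\sG_t$ is weakly lower semicontinuous, hence Borel. By (d) and Poisson thinning, \eqref{Gamma} is continuous in $a$. The integrals below are therefore well defined.

\subsection{Localization}

For $x,z\in M$ set
$$\vartheta(x):=r^{-4}\int_M\chi\big(\rho(z,x)/r\big)^2\vol(\dd z),\qquad\chi_z(x):=\frac{\chi(\rho(z,x)/r)}{\sqrt{\vartheta(x)}} .$$
Then $\vartheta=1+O(r^2)$, the functions $\vartheta$ and $\chi_z$ are Lipschitz with constant $O(1/r)$, and $\chi_z$ vanishes outside the ball of radius $r$ about $z$. Hence
\begin{equation}\label{pou}
\int_M\chi_z(x)^2\,\frac{\vol(\dd z)}{r^4}=1,\qquad\int_M(\chi_z(x)-\chi_z(y))^2\,\frac{\vol(\dd z)}{r^4}\les\frac{\rho(x,y)^2}{r^2}.
\end{equation}

\begin{lemma}\label{ims}
For every balanced $\nu$,
$$\sG_t(\nu,\mu)\le\int_M\sG_t(\chi_z^2\nu,\chi_z^2\mu)\,\frac{\vol(\dd z)}{r^4}\le(1+C\eps)\,\sG_t(\nu,\mu).$$
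\end{lemma}

\begin{proof}
For the first inequality, integrate \eqref{dual} with $f=\chi_z^2$ over $z$, and use \eqref{pou} and the equality case $f=1$.

For the second, use the competitor $(\chi_z\circ S)^2u\mu$, which $S$ maps to $\chi_z^2\nu$. It gives
\begin{align*}
\sG_t(\chi_z^2\nu,\chi_z^2\mu)\le{}&\int_M\rho(x,S(x))^2\chi_z(S(x))^2\,\sigma(\dd x)\\
&+4t\int_M\big(\sqrt u\,\chi_z\circ S-\chi_z\big)^2\dd\mu .
\end{align*}
By the identity in \eqref{pou}, at almost every point of $M$,
$$\int_M\big(\sqrt u\,\chi_z\circ S-\chi_z\big)^2\frac{\vol(\dd z)}{r^4}=(\sqrt u-1)^2+\sqrt u\int_M(\chi_z\circ S-\chi_z)^2\frac{\vol(\dd z)}{r^4}.$$
As $\sqrt u\le2u$, the integral in the statement is at most $\sG_t(\nu,\mu)+Ctr^{-2}\W_2^2(\sigma,\nu)$. It remains to note that $t/r^2\asymp\eps$.
\end{proof}

\subsection{Poisson approximation}

Fix $z\in M$; the estimates in this subsection and the next are uniform in $z$. Let $U$ be the closed ball of radius $r$ about $z$, and put
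$$N:=T\chi_z^2\mu_T,\qquad m:=T\chi_z^2\mu,\qquad F(\nu):=r^{-4}\sG_t(\nu,m).$$
Let $n:=\lfloor T/\tau\rfloor$ and
$$\xi_j:=\int_{j\tau}^{(j+1)\tau}\chi_z(X_s)^2\,\delta_{X_s}\,\dd s,\qquad0\le j<n .$$
Let $N'$ be the sum of a Poisson number, of mean $n$, of independent copies of $\xi_0$.

The density $p_s(x,y)$ of $P_s$ with respect to $\mu$ satisfies the standard bound
\begin{equation}\label{heat}
\sup_{x,y\in M}|p_s(x,y)-1|\le Cs^{-2}\e^{-cs},\qquad s>0 .
\end{equation}
It follows from the Nash and Poincar\'e inequalities, because $L$ and its adjoint $\hat L-Z$ have the same quadratic form as $\hat L$. We set $T_0:=\log^2T$, so that $\e^{-cT_0}$ is negligible.

\begin{lemma}\label{poisson}
We have $|\E[F(N)]-\E[F(N')]|\lea\eps$.
\end{lemma}

\begin{proof}
\emph{Step 1: hitting probabilities.} Let $E_I$ be the event that $X$ visits $U$ during the time interval $I$. Choose a smooth $f$ with $1_U\le f\le1$, supported in the ball of radius $2r$ about $z$, and with $|Lf|\les r^{-2}$. Dynkin's formula at the hitting time of $U$, truncated at $r^2$, gives
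$$\PP(E_{[0,r^2]})\le\mu(f)+r^2\mu(|Lf|)\les r^4 .$$
Hence $\PP(E_I)\les r^2|I|$ whenever $|I|\ge r^2$. In particular, $p:=\PP(\xi_0\ne0)\les\tau r^2$. By the Markov property and \eqref{heat}, for integers $i,k\ge0$,
$$\PP\big(E_{[-(i+1)r^2,-ir^2]}\cap E_{[kr^2,(k+1)r^2]}\big)\les r^8+r^4(1+i+k)^{-2};$$
for $i=k=0$ we simply drop one of the two events. Summing over $i\le\tau/r^2$ and $k\le2T_0/r^2$ yields
\begin{equation}\label{twice}
\PP\big(E_{[-\tau,0]}\cap E_{[0,2T_0]}\big)\les r^4\tau T_0+r^4\log T\les r^4\log T .
\end{equation}

\emph{Step 2: total variation.} Let $\xi'_0,\dots,\xi'_{n-1}$ be independent of each other and of $X$, each being the sum of a Poisson number, of mean one, of independent copies of $\xi_0$. Their sum has the law of $N'$. We replace the $\xi_j$ by the $\xi_j'$ one at a time.

Fix $j$ and a measurable function $g$, with values in $[0,1]$, on the space of finite measures. Put $A:=\sum_{i<j}\xi_i'$ and $R:=\sum_{i>j}\xi_i$. Write $R=R_1+R_2$, where $R_1$ collects the indices $i\le j+\lceil T_0/\tau\rceil$. Let $\tilde\xi$ be a copy of $\xi_0$ independent of everything else. For $\zeta\in\{\xi_j,\tilde\xi\}$, the identity
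$$g(A+\zeta+R)-g(A+R)=g(A+\zeta+R_2)-g(A+R_2)$$
can fail only if $\zeta\ne0$ and $R_1\ne0$. This event has probability $O(r^4\log T)$ for $\zeta=\xi_j$, by \eqref{twice}, and $O(pr^2T_0)$ for $\zeta=\tilde\xi$.

By \eqref{heat}, the laws of $(\xi_j,R_2)$ and $(\tilde\xi,R_2)$ are at negligible distance in total variation. The laws of $\tilde\xi$ and $\xi_j'$ are at distance $O(p^2)$, since their numbers of nonzero summands are Bernoulli and Poisson variables of mean $p$. Altogether,
$$\big|\E[g(A+\xi_j+R)]-\E[g(A+\xi_j'+R)]\big|\les r^4\log T .$$
Sum over $j$, and note that $N=\sum_j\xi_j$ outside an event of probability $O(\tau r^2)$. It follows that $N$ and $N'$ can be coupled so that
$$p_*:=\PP(N\ne N')\les\frac{Tr^4}{\tau}\log T+\tau r^2\lea\eps^6 .$$

\emph{Step 3: expectations.} By \eqref{heat}, the covariance of $\chi_z(X_0)^2$ and $\chi_z(X_s)^2$ is $O(\min\{r^4,r^8s^{-2}\})$. The integral of this bound over $s>0$ is $O(r^6)$. Consequently,
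$$\Var|N|\les Tr^6,\qquad\Var|N'|=n\,\E[|\xi_0|^2]\les n(\tau r^6+\tau^2r^8)\les Tr^6 .$$
Moreover $\E|N|$, $\E|N'|$ and $|m|$ are $O(Tr^4)$. By Lemma \ref{prop}(a) and the Cauchy--Schwarz inequality,
\begin{align*}
\E|F(N)-F(N')|&\les tr^{-4}\,\E\big[(|N|+|N'|+|m|)1_{\{N\ne N'\}}\big]\\
&\les tT\Big(p_*+\sqrt{\frac{p_*}{Tr^2}}\Big)\lea\eps,
\end{align*}
since $tT\asymp\eps^{-5}$ and $Tr^2\asymp\eps^{-6}$.
\end{proof}

\subsection{Comparison with Euclidean Brownian motion}

\begin{lemma}\label{flat}
We have $|\E[F(N')]^{1/2}-\Gamma_z^{1/2}|\les\eps$.
\end{lemma}

\begin{proof}
Identify a neighborhood of $z$ with a Euclidean ball by normal coordinates. In these coordinates $L=g^{ij}\partial_i\partial_j+b^i\partial_i$, with $g^{ij}(x)=\delta^{ij}+O(|x|^2)$ and $b$ bounded and Lipschitz. Also $\chi_z^2=(1+O(r^2))\bar\chi^2$. Put $a:=a_z$ and
$$r_1:=\sqrt\tau\log T,\qquad\bar N:=\bar\chi^2\mathcal I,\qquad\bar m:=a\bar\chi^2\dd x .$$
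Note that $\tau\ll r\ll r_1\les\eps^7$ and $\|m-\bar m\|\les Tr^5$.

\emph{Step 1: coupling two paths.} Let $|x|\le r_1$, let $W$ be a standard Brownian motion in $\R^4$, and put $\bar\gamma_s:=x+\sqrt2W_s$. Let $\gamma$ be an $L$-diffusion started at $x$ which, until it leaves the ball of radius $4r_1$, solves
$$\dd\gamma_s=\sqrt2\,\big(g^{ij}(\gamma_s)\big)^{1/2}\dd W_s+b(\gamma_s)\,\dd s .$$
Up to the minimum of $\tau$ and this exit time, $\gamma-\bar\gamma$ is the sum of a drift of size $O(\tau)$ and a martingale with quadratic variation $O(r_1^4\tau)$. By the exponential martingale inequality, outside an event of negligible probability this martingale stays below $\tau$ in norm, and $\sup_{s\le\tau}\sqrt2|W_s|\le r_1$. In that case $\gamma$ does not leave the ball before time $\tau$, and
\begin{equation}\label{close}
\sup_{s\le\tau}|\gamma_s-\bar\gamma_s|\le C\tau .
\end{equation}
We then call the pair $(\gamma,\bar\gamma)$ \emph{regular}. The same martingale inequality, in a chart centered at the starting point, shows that an $L$-diffusion started anywhere reaches distance $r_1/2$ before time $\tau$ with negligible probability.

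\emph{Step 2: coupling the Poisson processes.} The measure $N'$ is generated by a Poisson process of $L$-diffusion paths of duration $\tau$, whose starting points have intensity $n\mu$. For $\bar N$ the paths are Brownian and the intensity is $(a/\tau)\dd x$. On $\{|x|\le r_1\}$ the ratio of the two intensities is $1+O(r_1)$. Let $\iota$ be their minimum on this ball, and zero elsewhere. We realize $N'$ and $\bar N$ by three independent Poisson processes:
\begin{itemize}
\item pairs of paths as in Step 1, started with intensity $\iota$;
\item unpaired diffusion paths, started with intensity $n\mu-\iota$;
\item unpaired Brownian paths, started with intensity $(a/\tau)\dd x-\iota$.
\end{itemize}

By the invariance of $\mu$ and of Lebesgue measure, the unpaired paths that start in $\{|x|\le r_1\}$ contribute $O(r_1Tr^4)$ to $\E|N'|+\E|\bar N|$. By Step 1, the contributions of the irregular pairs, and of the diffusion paths that start outside this ball, are negligible. So is that of the Brownian paths that start outside it, which equals
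$$\frac a\tau\int_0^\tau\int_{\R^4}\bar\chi(y)^2\,\PP\big(|y-\sqrt2W_s|>r_1\big)\,\dd y\,\dd s .$$

For a regular pair put $w_s:=\min\{\chi_z(\gamma_s)^2,\bar\chi(\bar\gamma_s)^2\}$. Summing over the regular pairs, define
$$N_1:=\sum\int_0^\tau w_s\,\delta_{\gamma_s}\dd s,\qquad N_2:=\sum\int_0^\tau w_s\,\delta_{\bar\gamma_s}\dd s .$$
These measures are carried by $U$ and have equal mass. By \eqref{close},
$$\big|\chi_z(\gamma_s)^2-\bar\chi(\bar\gamma_s)^2\big|\les\Big(\frac\tau r+r^2\Big)1_{\{|\bar\gamma_s|\le2r\}} .$$
The expected total time that the Brownian paths spend in $\{|x|\le2r\}$ is $O(Tr^4)$. Since $\tau/r\asymp\eps^7$, we arrive at
\begin{equation}\label{errors}
\begin{gathered}
\E\|N'-N_1\|+\E\|\bar N-N_2\|+\|m-\bar m\|\les\eps^7Tr^4,\\
\E[\W_2^2(N_1,N_2)]\les\tau^2Tr^4 .
\end{gathered}
\end{equation}

\emph{Step 3: conclusion.} Indicate the ambient space by a superscript, and compare successively the square roots of
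$$\sG_t^M(N',m),\quad\sG_t^M(N_1,\bar m),\quad\sG_t^{\R^4}(N_1,\bar m),\quad\sG_t^{\R^4}(N_2,\bar m),\quad\sG_t^{\R^4}(\bar N,\bar m).$$
The first and fourth differences are controlled by Lemma \ref{prop}(d), and the third by Lemma \ref{prop}(c). On $U$ the ratio of $\rho$ to the Euclidean distance is $1+O(r^2)$. By parts (a) and (b) of the same lemma, the second difference is therefore $O(r^2\sqrt{t(|N_1|+|\bar m|)})$. Take $L^2(\PP)$ norms, use \eqref{errors} and divide by $r^2$. This gives
\[
\big|\E[F(N')]^{1/2}-\Gamma_z^{1/2}\big|\les\sqrt{tT\eps^7}+r^2\sqrt{tT}+\tau\sqrt T\les\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Put $A_z:=Tr^{-4}\,\E[\sG_t(\chi_z^2\mu_T,\chi_z^2\mu)]$. By homogeneity, this is the quantity $\E[F(N)]$ attached to $z$. The integral in Lemma \ref{ims} is at most $8t$ for every probability measure $\nu$, by Lemma \ref{prop}(a) and \eqref{pou}. Hence Lemmas \ref{bal} and \ref{ims} and the first bound in Theorem \ref{T2} give
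$$\Big|T\,\E[\sG_t(\mu_T,\mu)]-\int_MA_z\vol(\dd z)\Big|\lea\eps,\qquad\int_MA_z\vol(\dd z)\les\log T .$$
Lemmas \ref{poisson} and \ref{flat} imply $|A_z-\Gamma_z|\lea\eps(1+A_z)$. Integrating over $z$ finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{S4}

We start with the stationary process. By Theorems \ref{T2} and \ref{T3}, for every triple as in \eqref{par},
\begin{equation}\label{both}
T\,\E[\W_2^2(\mu_T,\mu)]=\int_M\Gamma_z\vol(\dd z)+\frac{\vol(M)}{8\pi^2}\log\frac1t+\Sigma(L)+O(T^{-1/45}).
\end{equation}
The left-hand side does not involve $t$, $r$ or $\tau$. We use this freedom to determine $\Gamma$.

Consider the flat torus $\R^4/\mathbb Z^4$ with $V=0$ and $Z=0$. For this one process, set
$$w(T):=T\,\E[\W_2^2(\mu_T,\mu)]-\frac{\log T}{8\pi^2}-\Sigma(\Delta).$$
Then \eqref{both} becomes
\begin{equation}\label{torus}
w(T)=\Gamma(Tt,Tr^2,T\tau)-\frac{\log(Tt)}{8\pi^2}+O(T^{-1/45}).
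\end{equation}
Let $T'\in[T,2T]$. Apply \eqref{torus} at time $T$ with $(t,r,\tau)=(\eps^{39},\eps^{19},\eps^{26})$, and at time $T'$ with the triple defined by
$$(T't',\,T'r'^2,\,T'\tau')=(Tt,\,Tr^2,\,T\tau).$$
The latter satisfies \eqref{par} for $T'$ with absolute constants. The main terms on the right-hand side of \eqref{torus} coincide, so $|w(T')-w(T)|\les T^{-1/45}$. Summing over dyadic intervals, we see that $w$ has a finite limit $\kappa$ and that $|w(T)-\kappa|\les T^{-1/45}$. Going back to \eqref{torus}, we obtain
\begin{equation}\label{Gamma-as}
\Gamma(Tt,Tr^2,T\tau)=\frac{\log(Tt)}{8\pi^2}+\kappa+O(T^{-1/45})
\end{equation}
for every triple as in \eqref{par}.

Now return to general $M$ and $L$. Since $V$ is bounded, a triple that satisfies \eqref{par} for $T$ also satisfies it for $a_z=T\e^{V(z)}$, with constants independent of $z$. So \eqref{Gamma-as} gives, uniformly in $z$,
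$$\Gamma_z=\frac{\log T+\log t+V(z)}{8\pi^2}+\kappa+O(T^{-1/45}).$$
When we insert this in \eqref{both}, the terms in $\log t$ cancel, and
\begin{equation}\label{stat}
T\,\E[\W_2^2(\mu_T,\mu)]=\frac{\vol(M)}{8\pi^2}\log T+\sC(L)+O(T^{-1/45}).
\end{equation}

To pass to a fixed starting point, we show that all probability measures $\nu,\nu'$ on $M$ satisfy
\begin{equation}\label{tv}
|\W_2(\nu,\mu)-\W_2(\nu',\mu)|\le C\|\nu-\nu'\|^{3/4}.
\end{equation}
Write $\nu'=\nu\wedge\nu'+\beta$ and $b:=|\beta|=\frac12\|\nu-\nu'\|$; we may assume $b>0$. Restricting an optimal coupling of $(\nu,\mu)$, we find a function $f$ with $0\le f\le1$, $\mu(f)=b$ and
$$\W_2\big(\nu\wedge\nu',(1-f)\mu\big)\le\W_2(\nu,\mu).$$
Let $g:=\sum_Q\beta(Q)1_Q/\mu(Q)$, where the sum runs over $\mathcal Q_{b^{1/4}}$. Then $0\le g\le C$, $\mu(g)=b$ and $\W_2^2(\beta,g\mu)\le b^{3/2}$. Adding the two couplings gives
$$\W_2\big(\nu',(1-f+g)\mu\big)\le\W_2(\nu,\mu)+b^{3/4}.$$
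By \cite{Pe}, $\W_2(v\mu,\mu)\le2\|v-1\|_{H^{-1}}$ for every probability density $v\in L^2(\mu)$. With \eqref{sob}, this yields
$$\W_2\big((1-f+g)\mu,\mu\big)\le C\|g-f\|_{4/3}\le Cb^{3/4}.$$
The triangle inequality and symmetry now prove \eqref{tv}.

Finally, let $\mu_T':=T^{-1}\int_{T_0}^{T_0+T}\delta_{X_s}\dd s$, with $T_0=\log^2T$ as before. By the Markov property and \eqref{heat}, the difference $\E^x[\W_2^2(\mu_T',\mu)]-\E[\W_2^2(\mu_T,\mu)]$ is negligible, uniformly in $x$. Since $\|\mu_T-\mu_T'\|\le2T_0/T$, estimates \eqref{tv} and \eqref{stat} give
\begin{align*}
\sup_{x\in M}\big|\E^x[\W_2^2(\mu_T,\mu)]-\E[\W_2^2(\mu_T,\mu)]\big|&\les\Big(\frac{T_0}T\Big)^{3/4}\sqrt{\frac{\log T}T}+\Big(\frac{T_0}T\Big)^{3/2}\\
&\lea T^{-5/4}.
\end{align*}
Together with \eqref{stat}, this proves \eqref{main}.\qed

\end{document}
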